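# How Many Measurements Does Tucker Weight Decay Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the squared Frobenius norms of the core and factors of a Tucker decomposition induces a regularizer $g$ on tensors. We determine its sample complexity for real tensors of order $K\ge3$ and side $d$ under Gaussian measurements. For all $2\le r\le d$ and $1\le\kappa\le\infty$ we find, up to constants depending only on $K$, how many measurements global minimization of $g$ needs to recover the tensors of multilinear rank at most $r$ whose optimal factors have conditioning at most $\kappa$. For bounded $\kappa$ the answer is $r^K+dr^{K/2}$. On random cores with $d\ge r^{K-1}$, the tensor trace norm needs more by a factor of order at least $r^{K/2-1}$. As $\kappa$ grows, the answer climbs to $rd^{K-1}$, even at rank two. The results are statistical: $g$ is evaluated by a convex program, but we give no efficient algorithm for minimizing it.

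## 1 Introduction

A common way to learn a low-rank tensor is to fit a Tucker model while penalizing the squares of its parameters [11]. When the size of the core is unrestricted, this amounts to regularizing with

$$g(\mathcal A):=\inf\Big\{\|\mathcal C\|^2+\sum_{k=1}^K\|U_k\|^2:\ \mathcal A=\mathcal C\times_1U_1\cdots\times_KU_K\Big\},\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. For a matrix with singular values $\sigma_i$, we have $g=3\sum_i\sigma_i^{2/3}$ [17]. Cheng et al. [4, Appendix D] considered (1) for general $K$, showed that it is not proportional to the trace norm, and argued for a penalty that is. This leaves open what $g$ achieves on its own. We ask how many linear measurements it needs to identify a tensor of low multilinear rank. We know of no published answer for $K\ge3$.

We prove matching upper and lower bounds for cubical tensors and Gaussian measurements. They reveal two effects that matrices do not have. First, well-conditioned tensors need order $r^K+dr^{K/2}$ measurements to be global minimizers, although they are already local minimizers at the parameter count $r^K+dr$. Second, ill-conditioning can raise the power of $d$ from $1$ to $K-1$.

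Section 2 describes the optimal decomposition in (1), which supplies the relevant notion of conditioning. Section 3 states the bounds, and Section 4 compares them with those for other regularizers. Proofs are in the appendices.

## 2 Balanced Tucker Decomposition

Throughout, $K\ge3$ and tensors are real of size $d\times\cdots\times d$, while cores may have any size. The constants $C,c>0$ depend only on $K$ and may change from line to line. The mode-$k$ unfolding $\mathcal A_{(k)}$ has rank $\mathrm{rk}_k\mathcal A$ and column space $V_k$. We write $\times_{k\in S}$ for multiplication in all modes of $S$, $\boxtimes$ for the Kronecker product, and $\|\cdot\|_2$, $\|\cdot\|_{\rm tr}$ for the spectral and trace norms.

Let $N(\mathcal A)$ be the infimum of $\|\mathcal C\|\prod_k\|U_k\|$ over the decompositions in (1). Rescaling the core and factors gives $g=(K+1)N^{2/(K+1)}$. Moreover,

$$\|\mathcal A\|^2\le N(\mathcal A)^2\le\|\mathcal A\|^2\prod_k\mathrm{rk}_k\mathcal A,\qquad g(\mathcal A+\mathcal B)\le g(\mathcal A)+g(\mathcal B).\tag{2}$$

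The first inequality is submultiplicativity, the second uses orthonormal factors, and the third concatenates factors around a block-diagonal core. In particular, $g$ is continuous and coercive.

The trace norm is NP-hard to evaluate [8]. In contrast, $g(\mathcal A)$ is the value of an explicit convex program.

**Proposition 1.** *Let $\mathcal A\ne0$. On tuples of positive definite operators $P_k:V_k\to V_k$, the function*

$$F_{\mathcal A}(P):=\big\|\mathcal A\times_{k\le K}P_k^{-1/2}\big\|^2+\sum_k\operatorname{tr}P_k$$

*is strictly convex and has minimum $g(\mathcal A)$. Its minimizer is the unique tuple for which some $\mathcal C\in V_1\otimes\cdots\otimes V_K$ satisfies*

$$\mathcal A=\mathcal C\times_{k\le K}P_k^{1/2},\qquad \mathcal C_{(k)}\mathcal C_{(k)}^\top=P_k\ \text{ for all }k.\tag{3}$$

*Extending $P_k$ by zero, every optimal decomposition in (1) has $U_kU_k^\top=P_k$.*

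We call (3) the *balanced decomposition*, and take it to be zero when $\mathcal A=0$. It satisfies

$$\tau(\mathcal A):=\|\mathcal C\|^2=\operatorname{tr}P_k=g(\mathcal A)/(K+1),\qquad N(\mathcal A)^2=\tau(\mathcal A)^{K+1}.$$

Let $\mu(\mathcal A)$ and $\bar\mu(\mathcal A)$ be the smallest and largest nonzero eigenvalues among all the $P_k$, and put $\bar\kappa(\mathcal A)=\bar\mu/\mu$. Our model class is

$$\mathsf S(r,\kappa):=\{\mathcal A\ne0:\ \mathrm{rk}_k\mathcal A\le r\text{ for all }k,\quad \tau(\mathcal A)\le\kappa\,r\,\mu(\mathcal A)\}.$$

A nonzero tensor with all ranks at most $r$ belongs to $\mathsf S(r,\bar\kappa(\mathcal A))$. Taking $\kappa=\infty$ leaves only the rank constraint.

**Example 1** (Orthogonal tensors). For $\mathcal A=\sum_i\sigma_i\mathbf e_i^{\otimes K}$ with $\sigma_i>0$, equation (3) holds with $P_k=\operatorname{diag}(\sigma_i^{2/(K+1)})$. Hence $g(\mathcal A)=(K+1)\sum_i\sigma_i^{2/(K+1)}$.

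**Example 2** (Singular values of unfoldings). Let all ranks be at most $r$, and let $\sigma$ be the smallest nonzero singular value among the $\mathcal A_{(k)}$. By (3), $\mathcal A_{(k)}\mathcal A_{(k)}^\top\preceq\tau^{K-1}P_k^2$, so $\sigma^2\le\tau^{K-1}\mu^2$. Then (2) gives $(\tau/\mu)^2\le r^K\|\mathcal A\|^2/\sigma^2$. Thus one may always take $\kappa=r^{K/2-1}\|\mathcal A\|/\sigma$.

**Example 3** (Random cores). Let $\mathcal A=\mathcal Z\times_{k\le K}O_k$, where $\mathcal Z\in\mathbb R^{r\times\cdots\times r}$ has i.i.d. centered Gaussian entries and each $O_k$ has orthonormal columns. With probability at least $1-\delta$, the number $\bar\kappa(\mathcal A)$ is bounded in terms of $K$ and $\delta$ alone (Appendix A).

## 3 Recovery by Weight Decay

Let $\mathcal M$ be a linear map from tensors to $\mathbb R^m$ with i.i.d. $\mathcal N(0,1/m)$ entries. Given $\mathbf y$ with $\|\mathbf y-\mathcal M\mathcal A\|\le\xi$, consider

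$$\min_{\mathcal W}\ g(\mathcal W)\quad\text{s.t.}\quad\|\mathcal M\mathcal W-\mathbf y\|\le\xi.\tag{4}$$

This program knows neither $r$ nor $\kappa$. Put $R_j=r^K\kappa^{K-j}$, with $R_K=r^K$ also when $\kappa=\infty$, and define

$$m_*:=\max_{1\le j\le K}\ \min\Big\{d^jr^{K-j},\ R_j+d\sqrt{R_j}\Big\}.\tag{5}$$

**Theorem 1.** *Let $2\le r\le d$, $1\le\kappa\le\infty$ and $m\ge Cm_*$. With probability at least $1-e^{-m/32}$, simultaneously for all $\mathcal A\in\mathsf S(r,\kappa)$ and all $\mathbf y,\xi$ as above, every solution of (4) satisfies $\|\mathcal W-\mathcal A\|\le8\xi$.*

**Theorem 2.** *Let $2\le r\le d$, $1\le\kappa\le\infty$ and $m\le cm_*$. There is a tensor $\mathcal A\in\mathsf S(r,\kappa)$, not depending on $\mathcal M$, that with probability at least $1-2e^{-m/2}$ is not a solution of (4) with $\xi=0$.*

Three special cases of (5) are as follows.

| Regime | Order of $m_*$ |
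|---|---|
| $\kappa$ bounded | $r^K+dr^{K/2}$ |
| $\kappa=\infty$ | $rd^{K-1}$ |
| $K=3$, $r=2$ | $d\min\{d,\sqrt\kappa\}$ |

In the last row, the tensor constructed for Theorem 2 is $\kappa^2\mathbf e_1^{\otimes3}+\mathbf e_2^{\otimes3}$. So two orthogonal third-order components with weight ratio $\sigma\ge1$ need order $d\min\{d,\sigma^{1/4}\}$ measurements.

The construction also explains the shape of (5). By (2), the penalty is controlled by the *product* of the ranks. A matrix of rank $r^{K/2}$, viewed as a tensor, is therefore an affordable competitor, and this produces the square root. In addition, the large components of $\mathcal A$ pay for long factor columns. A competitor can drop the small components and borrow those columns in $K-j$ modes, which produces the term with index $j$.

For well-conditioned tensors the lower bound holds instance by instance, and the excess over $r^K+dr$ comes from nonlocal competitors.

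**Theorem 3.** *Fix $\mathcal A\ne0$, let $r=\max_k\mathrm{rk}_k\mathcal A$ and $\bar\kappa=\bar\kappa(\mathcal A)$, and take $\xi=0$.*

*(a) If $m\le c\,\bar\kappa^{-K}(r^K+dr^{K/2})$, then with probability at least $1-2e^{-m/2}$, $\mathcal A$ is not a global minimizer of (4).*

*(b) If $m\ge C\bar\kappa^{K-1}(r^K+dr)$, then with probability at least $1-e^{-m/32}$, $\mathcal A$ is a strict local minimizer of (4).*

## 4 Comparison with other regularizers

The sum of the trace norms of the unfoldings needs order $rd^{K-1}$ Gaussian measurements [13, 18]. By Theorem 1, weight decay never needs more than this order, whatever the conditioning. A balanced unfolding succeeds with order $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$ measurements [13]. Both of these programs, unlike (4), are convex. Minimizing the ranks themselves attains $r^K+dr$ [13]. For bounded $\kappa$, weight decay matches this when $d\le r^{K/2}$ or $r$ is bounded.

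Weight decay on CP factors induces a different function, namely an $\ell_{2/K}$ penalty on the weights of the rank-one terms [2, 6]. It has no counterpart to the sharing of columns described above.

For the tensor trace norm with $K=3$, the guarantee of [14] has order $dr^2$. The next example shows that the smaller power of $r$ in Theorem 1 reflects a real difference between the two regularizers.

**Example 4** (Trace norm on random cores). Let $\mathcal A$ be as in Example 3, with standard Gaussian $\mathcal Z$. By (8) below, the spectral norm of $\mathcal Z$ has mean at most $C\sqrt r$. Duality gives $\|\mathcal A\|_{\rm tr}\ge\|\mathcal Z\|^2/\|\mathcal Z\|_2$. So with probability at least $1-\delta$ we have $\|\mathcal A\|_{\rm tr}^2\ge c_\delta r^{K-1}\|\mathcal A\|^2$, where $c_\delta$ depends only on $K$ and $\delta$.

Suppose $16m\le d^2$, and apply (12) below to the tensors $X\otimes\mathbf e_1^{\otimes(K-2)}$ with $X\in\mathbb R^{d\times d}$. With probability at least $1-2e^{-m/2}$, this yields a feasible $\mathcal B$ with

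$$\|\mathcal B\|_{\rm tr}^2\le d\|\mathcal B\|^2\le16(m/d)\|\mathcal A\|^2.$$

Hence trace norm minimization fails when $m<\frac d{16}\min\{d,c_\delta r^{K-1}\}$. For $d\ge r^{K-1}$ it needs at least order $dr^{K-1}$ measurements, while (4) needs order $dr^{K/2}$.

Several of our tools are borrowed. The convexity in Proposition 1 is a case of a theorem of Ando [1], and (3) is a balancing condition of Kempf–Ness type [12]. Controlling balancing matrices through convexity in logarithmic coordinates follows work on tensor normal models [7]. The descent-set framework is that of [3, 19], the splitting into leading and trailing parts goes back to [16], and (8) can also be derived from the covering numbers in [15]. The fitting step in the lower bound is a form of the quotient property [20]. The main new steps are Lemmas 2–4 and the construction for Theorem 2.

## 5 Conclusion

For Gaussian measurements of cubical tensors, (5) gives the sample complexity of Tucker weight decay up to constants depending on the order. Unequal sides, entrywise sampling and the behavior of gradient methods on the factors are not covered here.

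## A Proofs omitted in Section 2

*Proof of Proposition 1.* In any decomposition, the range of $U_k$ contains $V_k$. Projecting $U_k$ onto $V_k$ preserves $\mathcal A$, and strictly lowers the cost unless the range is already $V_k$. For factors with range $V_k$, put $P_k=U_kU_k^\top$. The least-norm core has squared norm $\|\mathcal A\times_{k\le K}P_k^{-1/2}\|^2$. Hence $g(\mathcal A)=\inf F_{\mathcal A}$.

If $F_{\mathcal A}(P)\le b$, then every $P_l\preceq bI$, so $b\ge b^{1-K}\operatorname{tr}(P_k^{-1}\mathcal A_{(k)}\mathcal A_{(k)}^\top)$. Sublevel sets are therefore compact and the infimum is attained.

Fix $P$ and a nonzero symmetric direction $(D_k)$. Let $x_{k,i}$ be the eigenvalues of $P_k^{-1/2}D_kP_k^{-1/2}$, and expand $\mathcal C=\mathcal A\times_{k\le K}P_k^{-1/2}$ in the corresponding eigenbases. Up to an affine function of $t$, the value $F_{\mathcal A}(P+tD)$ is

$$\sum_{I=(i_1,\dots,i_K)}\mathcal C_I^2\prod_k(1+tx_{k,i_k})^{-1}.$$

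Its second derivative at zero is $\sum_I\mathcal C_I^2\big[(\sum_kx_{k,i_k})^2+\sum_kx_{k,i_k}^2\big]$. This is positive because no slice of $\mathcal C$ vanishes.

Finally, the gradient in $P_k$ is $I-P_k^{-1/2}\mathcal C_{(k)}\mathcal C_{(k)}^\top P_k^{-1/2}$, which gives (3). The last claim follows from uniqueness and the first paragraph. □

We will twice use the following inequality. For symmetric $Y_k$, applying $e^{-y}\ge1-y$ in their eigenbases gives

$$\big\langle\mathcal C,\ \mathcal C\times_{k\le K}e^{-Y_k}\big\rangle\ge\|\mathcal C\|^2-\sum_k\operatorname{tr}\big(Y_k\,\mathcal C_{(k)}\mathcal C_{(k)}^\top\big).\tag{6}$$

Put $\phi(y)=e^y-1-y\ge0$.

*Proof for Example 3.* It suffices to treat $\mathcal Z$, scaled so that its entries have variance $r^{1-K}$. Let $E_k=\mathcal Z_{(k)}\mathcal Z_{(k)}^\top-I$. Then $\mathbb E\|E_k\|^2=r(r+1)/r^{K-1}\le2$. By (G5) below, all $\|E_k\|_2\le1/2$ with probability tending to one as $r\to\infty$. We work on this event.

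Write the balanced matrices as $P_k=e^{Y_k}$. From $F_{\mathcal Z}(P)\le F_{\mathcal Z}(I,\dots,I)$ and (6),

$$\sum_k\operatorname{tr}\phi(Y_k)\le\sum_k\operatorname{tr}(E_kY_k).$$

For $u\ge-1$ and all $y$, we have $uy-\phi(y)\le(1+u)\log(1+u)-u\le u^2$. Apply this in an eigenbasis of $Y_k$, with $u$ a diagonal entry of $2E_k$. It follows that $\sum_k\operatorname{tr}\phi(Y_k)\le4\sum_k\|E_k\|^2$.

Since $\phi$ is coercive, Markov's inequality bounds all eigenvalues of the $Y_k$ in terms of $K$ and $\delta$. This settles all large $r$. For each of the finitely many remaining $r$, the variable $\bar\kappa(\mathcal Z)$ is almost surely finite. □

## B Bounding Gaussian Widths

Let $w(\mathsf T)=\mathbb E\sup_{\mathcal B\in\mathsf T}\langle\mathcal G,\mathcal B\rangle$, where $\mathcal G$ is standard Gaussian. We use five standard facts.

- **(G1)** The width is monotone, additive over Minkowski sums, and not increased by linear contractions. The unit ball in dimension $D$ has width at most $\sqrt D$.
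- **(G2)** By Gaussian concentration, a union of $M$ subsets $\mathsf T_i$ of the unit ball has width at most $\max_iw(\mathsf T_i)+\sqrt{2\log M}$.
- **(G3)** If $\Gamma$ is standard Gaussian with $d$ rows, then $\mathbb E\|\Gamma V\|_2\le\|V\|+\sqrt d\,\|V\|_2$ [10, Proposition 10.1].
- **(G4)** For any subset $\mathsf D$ of the unit sphere, $\inf_{\mathcal H\in\mathsf D}\sqrt m\,\|\mathcal M\mathcal H\|\ge\sqrt{m-1}-w(\mathsf D)-t$ with probability at least $1-e^{-t^2/2}$ [9, 19].
- **(G5)** For a standard Gaussian $a\times b$ matrix with $a\le b$, each of $\sigma_{\min}\ge\sqrt b-\sqrt a-t$ and $\sigma_{\max}\le\sqrt b+\sqrt a+t$ holds with probability at least $1-e^{-t^2/2}$ [5].

Taking $t=\sqrt m/4$ in (G4), we obtain, with probability at least $1-e^{-m/32}$,

$$\inf_{\mathcal H\in\mathsf D}\|\mathcal M\mathcal H\|\ge\tfrac14\qquad\text{if }m\ge\max\{3,16\,w(\mathsf D)^2\}.\tag{7}$$

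**Lemma 1.** *Let $L\subseteq[K]$, and let $\mathsf T_0$ lie in the unit ball of $\mathbb R^{n_1\times\cdots\times n_K}$, where $n_k=d$ for $k\notin L$. Let $\mathsf T$ consist of the tensors $\mathcal B\times_{l\in L}M_l$ with $\mathcal B\in\mathsf T_0$, $M_l\in\mathbb R^{d\times n_l}$ and $\|M_l\|_2\le1$. Then*

$$w(\mathsf T)\le2w(\mathsf T_0)+C\Big(d\sum_{l\in L}n_l\Big)^{1/2}.$$

*Proof.* Assume $L\ne\emptyset$. For each $l\in L$, take a $\frac1{2K}$-net of the spectral norm ball, in that norm, of size at most $(1+4K)^{dn_l}$. Let $\mathsf T'\subseteq\mathsf T$ use only matrices from the nets.

Replacing the $M_l$ one at a time writes each element of $\mathsf T$ as an element of $\mathsf T'$ plus at most $K$ elements of $\frac1{2K}\mathsf T$. Hence $w(\mathsf T)\le w(\mathsf T')+w(\mathsf T)/2$. Now bound $w(\mathsf T')$ by (G1) and (G2). □

When $\mathsf T_0$ is the whole ball, Lemma 1 gives

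$$w\{\mathcal B:\|\mathcal B\|\le1,\ \mathrm{rk}_l\mathcal B\le n_l\text{ for }l\in L\}^2\le C\Big(d^{K-|L|}\prod_{l\in L}n_l+d\sum_{l\in L}n_l\Big).\tag{8}$$

**Lemma 2.** *For $R\ge1$, the set $\mathsf E(R)=\{\mathcal B:\|\mathcal B\|\le1,\ N(\mathcal B)^2\le R\}$ satisfies $w(\mathsf E(R))^2\le C(R+d\sqrt R)$.*

*Proof.* Put $n=\lceil\sqrt R\rceil$. Write $\mathcal B=\mathcal C\times_{k\le K}U_k$ with $\|\mathcal C\|^2\le R$ and $\|U_k\|\le1$. Let $\Pi_k$ project onto the leading $\min\{n,d\}$ left singular vectors of $U_k$, so that $\|(I-\Pi_k)U_k\|_2^2\le1/n$.

Then $\mathcal B=\sum_{S\subseteq[K]}\mathcal B_S$, where $\mathcal B_S=\mathcal C\times_{k\le K}U_k'$, with $U_k'=(I-\Pi_k)U_k$ for $k\in S$ and $U_k'=\Pi_kU_k$ otherwise. Each $\mathcal B_S$ is an orthogonal projection of $\mathcal B$, so $\|\mathcal B_S\|\le1$. It suffices to bound the width of the set of possible $\mathcal B_S$ for each $S$.

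*Case $|S|\ge2$,* say $1,2\in S$. Cauchy–Schwarz gives

$$\langle\mathcal G,\mathcal B_S\rangle^2\le R\,\big\langle\mathcal G,\ \mathcal G\times_{k\le K}U_k'U_k'^\top\big\rangle.$$

The right side is linear in each $U_k'U_k'^\top$. For $k=1,2$, the matrix $nU_k'U_k'^\top$ lies between $0$ and $I$ and has trace at most $n$. It is thus a convex combination of orthogonal projectors of rank at most $n$. For $k\ge3$, the matrix $U_k'U_k'^\top$ is a convex combination of projectors of rank at most one.

Since $R\le n^2$, it follows that $\langle\mathcal G,\mathcal B_S\rangle$ is at most the supremum of $\langle\mathcal G,\cdot\rangle$ over unit tensors with ranks at most $(n,n,1,\dots,1)$. By (8), the squared width is at most $C(n^2+dn)$.

*Case $|S|\le1$,* say $S\subseteq\{1\}$. For $l\ge2$, take a singular value decomposition $U_l'=M_l\Sigma_lO_l^\top$, padded with zeros so that $\Sigma_l$ is $n\times n$. Then $\mathcal B_S=\mathcal B_0\times_{l\ge2}M_l$, where $\mathcal B_0=\mathcal B_S\times_{l\ge2}M_l^\top$ has norm at most one.

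Form the nonnegative diagonal matrix $\Delta_l$ by rounding each squared diagonal entry of $\Sigma_l$ up to a multiple of $1/n$. Then $\|\Delta_l\|^2\le2$, there are at most $\binom{3n}{n}\le8^n$ possible $\Delta_l$, and $\Sigma_l=\Delta_lJ_l$ for a contraction $J_l$. Absorbing $J_lO_l^\top$ into the core gives

$$(\mathcal B_0)_{(1)}=X\Delta,\qquad\Delta=\Delta_2\boxtimes\cdots\boxtimes\Delta_K,\qquad\|X\|_{\rm tr}\le\|U_1'\|\,\|\mathcal C\|\le\sqrt R.$$

Fix $\Delta$. The columns of $X\Delta$ at the $n$ largest diagonal entries of $\Delta$ range over a subset of a unit ball of dimension $dn$. Let $\Delta'$ be $\Delta$ with those entries set to zero, so that $\|\Delta'\|^2\le2^K$ and $\|\Delta'\|_2^2\le2^K/n$. By (G1) and (G3), the possible $\mathcal B_0$ for this $\Delta$ have width at most

$$\sqrt{dn}+\sqrt R\big(\|\Delta'\|+\sqrt d\,\|\Delta'\|_2\big)\le C\big(\sqrt R+\sqrt{dn}\big).$$

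The union over $\Delta$ adds $C\sqrt n$ by (G2). Lemma 1 with $L=\{2,\dots,K\}$ then accounts for the $M_l$. As $n\le2\sqrt R$, both cases give the stated bound. □

## C Proofs omitted in Section 3

### C.1 The upper bound

We first limit how fast $g$ can decrease as we move away from $\mathcal A$. Since $g$ is not convex, its gradient does not provide such a bound.

**Lemma 3.** *Let $\mathcal A\ne0$ have all ranks at most $r$, and let $\mathcal X\in V_1\otimes\cdots\otimes V_K$. Put $\mu=\mu(\mathcal A)$, $\epsilon=\|\mathcal X-\mathcal A\|$ and $\gamma=\max\{g(\mathcal A)-g(\mathcal X),0\}$. Then*

$$\gamma^{j+1}\le C\,r^j\mu^{j-K}\epsilon^2,\qquad j=1,\dots,K.$$

*Proof.* Let $\eta=\mu/e$ and $\theta=\epsilon/(r\eta^{K+1})^{1/2}$. The claim amounts to $(\gamma/(r\eta))^{j+1}\le C\theta^2$. By (2),

$$\gamma\le g(\mathcal A-\mathcal X)\le(K+1)(r^K\epsilon^2)^{1/(K+1)}=(K+1)\,r\eta\,\theta^{2/(K+1)}.$$

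This settles $\theta\ge1$. For $\theta<1$ it suffices to prove $\gamma\le r\eta(2\theta+\theta^2)$.

Let $\mathcal X=\mathcal D\times_{k\le K}S_k^{1/2}$ be the balanced decomposition, and regard $S_k$ as an operator on $V_k$ with eigenvalues $s_{k,i}\ge0$. Let $T_k$ have the same eigenvectors and eigenvalues $t_{k,i}=\max\{s_{k,i},\eta\}$. Let $n$ be the total number of eigenvalues raised. We bound $F_{\mathcal A}(T)$ from both sides.

For the upper bound, write $\mathbf T$ for multiplication by $T_k$ in every mode $k$. In the eigenbases, $\langle\mathcal X,\mathbf T^{-1}\mathcal X\rangle\le\|\mathcal D\|^2$, and

$$\begin{aligned}\|\mathbf T^{-1}\mathcal X\|^2&=\sum_I\mathcal D_I^2\prod_k\frac{s_{k,i_k}}{t_{k,i_k}^2}\\&\le\eta^{1-K}\sum_i\frac{s_{1,i}}{t_{1,i}^2}\sum_{I:\,i_1=i}\mathcal D_I^2&&(s/t^2\le1/\eta)\\&=\eta^{1-K}\sum_i\frac{s_{1,i}^2}{t_{1,i}^2}\ \le\ r\eta^{1-K}&&(\text{equation (3) for }\mathcal X).\end{aligned}$$

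Expand $\langle\mathcal A,\mathbf T^{-1}\mathcal A\rangle$ around $\mathcal X$, and use $\sum_k\operatorname{tr}T_k\le\sum_k\operatorname{tr}S_k+n\eta$. This gives

$$F_{\mathcal A}(T)\le g(\mathcal X)+n\eta+2\epsilon\sqrt{r\eta^{1-K}}+\eta^{-K}\epsilon^2=g(\mathcal X)+n\eta+r\eta(2\theta+\theta^2).\tag{9}$$

For the lower bound, let $\mathcal C,P_k$ be as in (3) for $\mathcal A$, and write $T_k=P_k^{1/2}e^{Y_k}P_k^{1/2}$. By (6),

$$F_{\mathcal A}(T)\ge g(\mathcal A)+\sum_k\operatorname{tr}\big(P_k\phi(Y_k)\big)\ge g(\mathcal A)+\mu\sum_k\operatorname{tr}\phi(Y_k).$$

Let $\mathbf u$ lie in the span of the raised eigenvectors of $T_k$, and put $\mathbf v=P_k^{1/2}\mathbf u$. Then $\mathbf v^\top e^{Y_k}\mathbf v=\eta\|\mathbf u\|^2\le\|\mathbf v\|^2/e$. By the Courant–Fischer theorem, the $Y_k$ together have at least $n$ eigenvalues that are at most $-1$. On these, $\phi\ge1/e$. Hence $F_{\mathcal A}(T)\ge g(\mathcal A)+n\eta$. Comparing with (9), the terms $n\eta$ cancel and the claim follows. □

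**Lemma 4.** *Let $\mathcal A\in\mathsf S(r,\kappa)$, $g(\mathcal W)\le g(\mathcal A)$ and $\mathcal H=\mathcal W-\mathcal A$. Then $\mathcal H=\sum_{S\subseteq[K]}\mathcal H_S$, where*

- $\|\mathcal H_S\|\le\|\mathcal H\|$;
- $\mathrm{rk}_k\mathcal H_S\le2r$ *for* $k\notin S$;
- $N(\mathcal H_S)^2\le CR_{|S|}\|\mathcal H\|^2$ *whenever $S\ne\emptyset$ and $R_{|S|}$ is finite.*

*Proof.* Let $\mathcal W=\mathcal D\times_{k\le K}U_k$ be balanced, so that $U_k\succeq0$ and $\mathcal D_{(k)}\mathcal D_{(k)}^\top=U_k^2$. Let $Q_k$ project onto the column space $V_k$ of $\mathcal A_{(k)}$.

The tensor $\mathcal X=\mathcal D\times_{k\le K}Q_kU_k$ satisfies $\|\mathcal X-\mathcal A\|\le\|\mathcal H\|$ and $g(\mathcal X)\le g(\mathcal W)-\sum_k\|(I-Q_k)U_k\|^2$. With $\gamma$ as in Lemma 3, we get $\|(I-Q_k)U_k\|^2\le\gamma$.

Let $\Pi_k$ project onto $r$ leading eigenvectors of $U_k$. Balancedness and the Eckart–Young theorem give

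$$\|\mathcal D\times_k(I-\Pi_k)\|^2=\|(I-\Pi_k)U_k\|^2\le\|(I-Q_k)U_k\|^2\le\gamma.\tag{10}$$

Let $Q_k'$ project onto $V_k+\operatorname{range}\Pi_k$, a space of dimension at most $2r$. Define

$$\mathcal H_S=\mathcal H\times_{k\in S}(I-Q_k')\times_{k\notin S}Q_k'.$$

These tensors sum to $\mathcal H$ and have the first two properties.

If $|S|=j\ge1$, the projection defining $\mathcal H_S$ annihilates $\mathcal A$. Also $(I-Q_k')U_k=(I-Q_k')U_k(I-\Pi_k)$, because $\Pi_k$ commutes with $U_k$. So $\mathcal H_S$ has a decomposition with core $\mathcal D\times_{k\in S}(I-\Pi_k)$, factors $(I-Q_k')U_k$ for $k\in S$, and factors $Q_k'U_k$ for $k\notin S$.

By (10), the core and the factors with $k\in S$ have squared norm at most $\gamma$. The other factors have squared norm at most $\tau(\mathcal W)\le\tau(\mathcal A)$. Therefore

$$N(\mathcal H_S)^2\le\gamma^{j+1}\tau(\mathcal A)^{K-j}.\tag{11}$$

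By Lemma 3, this is at most $Cr^j(\tau(\mathcal A)/\mu)^{K-j}\|\mathcal H\|^2\le CR_j\|\mathcal H\|^2$. □

*Proof of Theorem 1.* Let $\mathsf D$ consist of all $(\mathcal W-\mathcal A)/\|\mathcal W-\mathcal A\|$ with $\mathcal A\in\mathsf S(r,\kappa)$, $\mathcal W\ne\mathcal A$ and $g(\mathcal W)\le g(\mathcal A)$. Lemma 4 places $\mathsf D$ in a Minkowski sum of $2^K$ sets, one for each $S$.

For $|S|=j\ge1$, the squared width of the corresponding set is at most $Cd^jr^{K-j}$ by (8). It is also at most $C(R_j+d\sqrt{R_j})$ by Lemma 2.

For $S=\emptyset$, the squared width is at most $C(r^K+dr)$ by (8). This is at most $Cm_*$, because the term $j=K$ in (5) is at least $(r^K+dr^{K/2})/2$.

Thus $w(\mathsf D)^2\le Cm_*$, and (7) applies. A solution of (4) has $g(\mathcal W)\le g(\mathcal A)$, so

$$\|\mathcal W-\mathcal A\|\le4\|\mathcal M(\mathcal W-\mathcal A)\|\le8\xi.\qquad\square$$

### C.2 The lower bound

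Fix a tensor $\mathcal X$ and a subspace $\mathsf L$ of dimension $D\ge16m$. By (G5), the restriction of $\mathcal M$ to $\mathsf L$ is onto, with smallest singular value at least $\frac12\sqrt{D/m}$. By Gaussian concentration, $\|\mathcal M\mathcal X\|\le2\|\mathcal X\|$. Each statement fails with probability at most $e^{-m/2}$. So with probability at least $1-2e^{-m/2}$,

$$\text{some }\mathcal B\in\mathsf L\text{ has}\quad\mathcal M\mathcal B=\mathcal M\mathcal X,\qquad\|\mathcal B\|^2\le\frac{16m}{D}\|\mathcal X\|^2.\tag{12}$$

**Lemma 5.** *Let $j\in[K]$, $h\in[d]$, $\rho\ge1$ and $c_0=2^{-K-5}$. Suppose $m\le c_0\min\{d^jh^{K-j},\rho+d\sqrt\rho\}$. Then there is an $s\in[h]$ with the following property. For each fixed $\mathcal X\ne0$, with probability at least $1-2e^{-m/2}$, some $\mathcal B$ supported on the first $s$ coordinates in every mode $k>j$ satisfies*

$$\mathcal M\mathcal B=\mathcal M\mathcal X,\qquad s^{K-j}\,\|\mathcal B\|^2\prod_{k\le j}\mathrm{rk}_k\mathcal B<\rho\|\mathcal X\|^2.$$

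*Proof.* Consider the coordinate subspaces

$$\mathsf L=\mathbb R^d\otimes\mathbb R^{n_2}\otimes\cdots\otimes\mathbb R^{n_j}\otimes(\mathbb R^s)^{\otimes(K-j)},\qquad n_k\le d,\ s\le h.$$

Their dimension is $dn$, where $n=n_2\cdots n_js^{K-j}$. Start with all parameters equal to one and raise them in unit steps, stopping as soon as $dn\ge16m$. This happens because $d^jh^{K-j}\ge16m$. Each step multiplies $n$ by at most $2^K$, so $n\le1+2^{K+4}m/d$.

Take $\mathcal B$ from (12). Since $\mathrm{rk}_1\mathcal B\le\min\{d,n\}$, the left side of the desired inequality is at most $16m\min\{1,n/d\}\|\mathcal X\|^2$.

If $m\le2c_0\rho$, then $16m<\rho$ and we are done. Otherwise $m\le2c_0d\sqrt\rho$. Then $n\le2\sqrt\rho$, and $16mn/d\le64c_0\rho<\rho$. □

*Proof of Theorem 2.* The value of $m_*$ is the same for all $\kappa\ge d^K$, so we may assume $\kappa<\infty$. Let $j$ attain the maximum in (5). Put $h=\lfloor r/2\rfloor\ge r/3$ and $\rho=h^K\kappa^{K-j}$. If $m\le3^{-K}c_0m_*$, Lemma 5 applies and supplies $s\le h$.

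With $\alpha=\kappa/s$, let $\mathcal A=\mathcal A_1+\mathcal A_2$, where

$$\mathcal A_1=\alpha^{(K+1)/2}\sum_{i=1}^s\mathbf e_i^{\otimes K},\qquad\mathcal A_2=h^{-(K+1)/2}\sum_{i=s+1}^{s+h}\mathbf e_i^{\otimes K}.$$

By Example 1, $\tau(\mathcal A)=\kappa+1$ and $\mu(\mathcal A)=1/h$. Since $s+h\le r$ and $\kappa+1\le\kappa r/h$, we have $\mathcal A\in\mathsf S(r,\kappa)$.

Apply Lemma 5 to $\mathcal X=\mathcal A_2$, which has $\|\mathcal A_2\|^2=h^{-K}$. We obtain $\mathcal B$ such that $\mathcal W=\mathcal A_1+\mathcal B$ is feasible and

$$\alpha^{j-K}\|\mathcal B\|^2\prod_{k\le j}\mathrm{rk}_k\mathcal B<1.\tag{13}$$

Almost surely $\mathcal M\mathcal A_2\ne0$, so $\mathcal B\ne0$.

The tensor $\mathcal A_1$ has a decomposition of cost $(K+1)\kappa$ in which every factor is $U=\sqrt\alpha\,[\mathbf e_1,\dots,\mathbf e_s]$. The support condition lets us write

$$\mathcal B=\mathcal D\times_{k\le j}U_k'\times_{k>j}U,$$

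where $U_k'$ is an orthonormal basis for the column space of $\mathcal B_{(k)}$. The product $\|\mathcal D\|^2\prod_{k\le j}\|U_k'\|^2$ is the left side of (13). After rescaling, each of its $j+1$ terms is below one.

Now decompose $\mathcal W$ with factors $[U,U_k']$ for $k\le j$ and $U$ for $k>j$. The two cores occupy disjoint positions, since their mode-1 indices differ. Therefore

$$g(\mathcal W)<(K+1)\kappa+j+1\le(K+1)(\kappa+1)=g(\mathcal A).\qquad\square$$

### C.3 Individual tensors

*Proof of Theorem 3.* (a) Let $\rho=N(\mathcal A)^2/\|\mathcal A\|^2$, which lies in $[1,d^K]$ by (2). From (3), $\|\mathcal A\|^2\le\bar\mu^K\tau$ and $\tau\ge r\mu$. Hence $\rho\ge(\tau/\bar\mu)^K\ge(r/\bar\kappa)^K$.

With $c=c_0/2$, the hypothesis gives $m\le\frac{c_0}2(\rho+d\sqrt\rho)\le c_0d^K$. Apply Lemma 5 with $j=K$, $h=1$ and $\mathcal X=\mathcal A$. By (2), the resulting feasible tensor has $N(\mathcal B)^2<\rho\|\mathcal A\|^2=N(\mathcal A)^2$.

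(b) Consider sequences $\mathcal W_t\to\mathcal A$ with $g(\mathcal W_t)\le g(\mathcal A)$ and $\epsilon_t=\|\mathcal W_t-\mathcal A\|>0$. Let $\mathsf D_0$ be the set of all limits of $(\mathcal W_t-\mathcal A)/\epsilon_t$. If $\mathcal A$ is not a strict local minimizer, the kernel of $\mathcal M$ meets $\mathsf D_0$. By (7), it suffices to bound $w(\mathsf D_0)$.

Apply the proof of Lemma 4 to each $\mathcal W_t$, passing to subsequences as needed. Lemma 3 with $j=1$ gives $\gamma\le b\epsilon_t$, where $b^2=Cr\mu^{1-K}$. For $|S|\ge2$, inequalities (2) and (11) then give $\|\mathcal H_S\|=o(\epsilon_t)$.

For $S=\{k\}$, the decomposition in that proof gives

$$(\mathcal H_S)_{(k)}=X\big(\boxtimes_{l\ne k}Q_l'U_l\big)^\top,\qquad\|X\|_{\rm tr}\le\gamma\le b\epsilon_t.$$

The balanced decompositions of the $\mathcal W_t$ are bounded, and each limit point is a decomposition of $\mathcal A$ of cost at most $g(\mathcal A)$. Proposition 1 and $U_l\succeq0$ force $U_l\to P_l^{1/2}$. By (10), also $Q_l'U_l\to P_l^{1/2}$.

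Put $Z_k=\boxtimes_{l\ne k}P_l^{1/2}$. We have shown that

$$\mathsf D_0\subseteq\{\mathcal B:\|\mathcal B\|\le1,\ \text{all ranks}\le2r\}+\sum_k\{\mathcal B:\mathcal B_{(k)}=XZ_k,\ \|X\|_{\rm tr}\le b\}.$$

The first set has squared width at most $C(r^K+dr)$ by (8). By (G3), each of the others has width at most

$$b\big(\|Z_k\|+\sqrt d\,\|Z_k\|_2\big)\le b\,\bar\mu^{(K-1)/2}\big(r^{(K-1)/2}+\sqrt d\big).$$

Hence $w(\mathsf D_0)^2\le C\bar\kappa^{K-1}(r^K+dr)$. □
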